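\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{\bf Density-based Clustering in High Dimensions:\\ Optimal Sample Sizes and a Statistical Query Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical guarantees for single-level density-based clustering need a sample size $n$ that is exponential in the dimension $d$. We determine the true dependence on $d$ for bounded densities on $[0,1]^d$ whose level sets are thick in volume. Neither continuity, sparsity nor a low intrinsic dimension is assumed. The answer depends on the norm. In $\ell_p$ with $2<p\le\infty$, the first split level can be estimated consistently if and only if $n/\log d\to\infty$, and one best-scored axis-parallel tree suffices. In the Euclidean norm the condition is $J:=\log n/\log d\to\infty$. In that case, as $d\to\infty$, the minimax rate is $(\log J/J)^{\gamma\kappa/2}$, where $\gamma$ and $\kappa$ are the thickness and separation exponents. For statistical query algorithms the optimal rate is the slower $(\log^2J/J)^{\gamma\kappa/2}$, and a forest of shallow random trees attains it in polynomial time. Both rates are sharp up to constant factors. The same estimators recover the clusters.
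\end{abstract}

\section{Introduction}

Clustering looks for groups in unlabeled data. In many applications, such as the analysis of images or gene expression profiles, each observation has a large number of coordinates. Among the definitions of a cluster, that of Hartigan (1975) is attractive because it does not restrict shape: the clusters of a density $f$ at level $\rho$ are the connected components of $\{f\ge\rho\}$. Since these depend on $\rho$, one may estimate the whole cluster tree (Chaudhuri and Dasgupta, 2010; Wang, Lu and Rinaldo, 2019). Alternatively, one may estimate the lowest level $\rho^*$ at which the level set falls apart, together with the clusters that appear there.

For the second problem, rates have been obtained with histograms (Steinwart, 2015), moving windows (Sriperumbudur and Steinwart, 2012) and general kernels (Steinwart, Sriperumbudur and Thomann, 2017). Hang, Cai and Yang (2019) pointed to the weakness of kernel methods beyond low dimensions. They proposed forests of \emph{best-scored} trees, which are selected from a pool of candidates by an empirical score. Their analysis still needs cells of small diameter. For finite separation exponents, all these rates have the form $n^{-c/d}$ and say nothing unless $n$ is exponential in $d$. The usual remedies are to assume a low-dimensional support (Balakrishnan et al., 2013; Jiang, 2017) or to work with a smoothed density (Rinaldo and Wasserman, 2010).

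Learning theory suggests that more is possible. Sets of bounded Gaussian surface area can be learned to fixed accuracy from polynomially many examples (Klivans, O'Donnell and Servedio, 2008; Kontonis, Tzamos and Zampetakis, 2019). Bizeul and Klartag (2025) showed that the minimax $L_2$ error for Lipschitz regression in high dimensions is of order $\sqrt{\log d/\log n}$, and that projection onto polynomials attains it. These results concern average error. A split level, in contrast, is decided by a bridge of small volume, and we will see that linear methods are then no longer optimal.

In this paper we work with a bounded density on a cube, as Hang, Cai and Yang do. We measure the thickness of level sets by volume, and we let $d$ grow while all constants stay fixed. The contributions are threefold.

\emph{(i)} We find the exact condition for consistency. It is $n/\log d\to\infty$ when distances are measured in $\ell_p$ with $p>2$, and $J=\log n/\log d\to\infty$ when $p=2$.

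\emph{(ii)} For $p=2$ we find the minimax rate $(\log J/J)^{\gamma\kappa/2}$. The key is a separation theorem. Any two subsets of the cube at distance $\delta$ can be separated, up to volume $e^{-J\delta^2/2}$, by a tree with polynomial splits of degree less than $J$ whose size does not depend on $d$.

\emph{(iii)} We find the optimal rate $(\log^2J/J)^{\gamma\kappa/2}$ for statistical query algorithms. Consequently, no fixed power of the optimal sample size is a sufficient budget for them at all accuracies.

Section~\ref{sec:pre} introduces the distributions and the density estimators. Section~\ref{sec:gen} presents a generic clustering algorithm and the separation theorem. The main results are stated and discussed in Section~\ref{sec:main}. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Density Level Sets and Clusters}

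Let $\X=[0,1]^d$ with $d\ge3$, and let $\mu$ be Lebesgue measure. Fix $p\in[2,\infty]$ and let $\dist$ denote $\ell_p$ distance, with $\dist(x,\emptyset)=\infty$. The Euclidean norm is $|\cdot|$, and $\Phi$ is the standard normal distribution function. For $A\subset\X$ put
\[
A^{+\delta}=\{x\in\X:\dist(x,A)\le\delta\},\qquad A^{-\delta}=\X\setminus(\X\setminus A)^{+\delta}.
\]
We observe $n$ independent points from a distribution $P$ with density $f$, and $D_n$ is their empirical measure. As in Steinwart (2015), $M_\rho$ is the support of $\mu(\,\cdot\cap\{f\ge\rho\})$. We always assume $\mu(M_\rho\triangle\{f\ge\rho\})=0$ for every $\rho$.

\begin{definition}[Clusters]
$P$ \emph{can be clustered} between $\rho^*$ and $\rho^{**}$ if $M_\rho$ is connected for $0\le\rho<\rho^*$, and has exactly two components $A^1_\rho,A^2_\rho$, each decreasing in $\rho$, for $\rho^*<\rho\le\rho^{**}$. At $\rho^*$ either description may apply. The \emph{clusters} are $A_i^*=\bigcup_{\rho^*<\rho\le\rho^{**}}A^i_\rho$.
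\end{definition}

Steinwart calls $A$ thick if each of its points is within $c\delta^\gamma$ of $A^{-\delta}$ for all small $\delta$. In high dimensions this does not make bridges visible, because a tube of fixed small radius has exponentially small volume. We therefore use a version that measures volume.

\begin{definition}\label{def:thick}
Let $\gamma\in(0,1]$, $s,c_{\rm thick}\ge1$, $v,\delta_0\in(0,1)$ and $\psi(\delta)=c_{\rm thick}\delta^\gamma$. A closed set $A\subset\X$ is \emph{thick in volume} if
\begin{itemize}
\item[(a)] $\mu(A^{-\delta_0})\ge v$ and $\mu(A^{+\delta_0}\setminus A^{-\delta_0})\le v^2/4$;
\item[(b)] for all $0<\delta\le\delta_0$ and all Borel sets $S,T\subset A^{-\delta}$ with $\dist(S,T)\ge\psi(\delta)$,
\[
\mu\bigl(A^{-\delta}\setminus(S\cup T)\bigr)\ge\delta^s\min\{\mu(S),\mu(T)\}.
\]
\end{itemize}
\end{definition}

In fixed dimension, a connected set that is thick in Steinwart's sense satisfies (b) with $s=d+1$ and suitable constants. Indeed, it contains a point at distance $\psi(\delta)/2$ from $S$, and $A^{-\delta}$ contains a ball of radius $\delta$ near that point.

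\begin{assumption}\label{ass:1}
We have $f\le B$, and $P$ can be clustered between $\rho^*$ and $\rho^{**}\ge\rho^*+c_{\rm gap}$. For $\rho\le\rho^{**}$, every component of $M_\rho$ is thick in volume. The clusters have separation exponent $\kappa\in(0,\infty)$, that is,
\[
\dist(A^1_\rho,A^2_\rho)\ge c_{\rm sep}(\rho-\rho^*)^{1/\kappa},\qquad\rho^*<\rho\le\rho^{**}.
\]
\end{assumption}

To estimate the clusters we add the usual flatness and boundary conditions.

\begin{assumption}\label{ass:2}
With $\vartheta\in(0,\infty)$ and $\alpha_0\in(0,1]$, we have
\[
\mu(\{0<f-\rho^*<t\})\le c_{\rm flat}t^\vartheta,\qquad
\mu\bigl((A^i_\rho)^{+\delta}\setminus(A^i_\rho)^{-\delta}\bigr)\le c_{\rm bound}\delta^{\alpha_0}
\]
for all $t>0$, $\delta\le\delta_0$, $\rho\in(\rho^*,\rho^{**}]$ and $i=1,2$.
\end{assumption}

Let $\mathcal P$ be the class of distributions satisfying Assumption~\ref{ass:1}, and let $\mathcal P'$ be the subclass that also satisfies Assumption~\ref{ass:2}. Put $\varrho=\min\{\alpha_0,\vartheta\gamma\kappa\}$. The \emph{loss} of a pair of sets $\hat A_1,\hat A_2$ is $\sum_i\mu(\hat A_i\triangle A_i^*)$, minimized over the two orderings.

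The parameters of these classes do not depend on $d$. Unless stated otherwise, constants depend only on these parameters and on $p$. This includes the constants implicit in $\lesssim$, $\asymp$, ``$\delta$ small'' and ``$J$ large''.

\subsection{Best-scored Trees and Shallow Random Forests}

\subsubsection{Best-scored Density Trees}

Let $\mathcal H$ be a countable family of subsets of $\X$, called splits. We use two families. The \emph{axis-parallel splits} are the sets $\{x_i\le t\}$ with $t$ rational. The \emph{splits of degree less than $J$} are the sets $\{F(\Phi^{-1}(x_1),\dots,\Phi^{-1}(x_d))\le0\}$, where $F$ is a polynomial of degree less than $J$ with rational coefficients.

A list $\pi$ of $|\pi|$ splits is a tree that applies one split at each depth. Its cells partition $\X$. On a cell $C$ of positive volume put
\[
f_\pi=P(C)/\mu(C),\qquad \hat f_\pi=\min\{B,D_n(C)/\mu(C)\}.
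\]
For $\lambda\in(0,1)$, a \emph{best-scored tree} is a list $\hat\pi$ whose score $\|\hat f_\pi\|_2^2-\lambda|\pi|$ is within $\lambda$ of the supremum over all lists.

\subsubsection{Shallow Random Density Forests}

Fix positive integers $q,k,m$ and draw $Z$ uniformly from $[0,1]^d$. For $I\subset\{1,\dots,d\}$, consider the random tree that cuts each coordinate $i\in I$ at the points $(Z_i+l)/q$, $0\le l<q$. Let $\hat f_{Z,I}$ equal $D_n(C)/\mu(C)$ on each of its cells $C$. With independent copies $Z^1,\dots,Z^m$ of $Z$, define
\begin{equation}\label{eq:forest}
\hat f=\frac1m\sum_{t=1}^m\ \sum_{|I|\le k}\ \sum_{I'\subset I}(-1)^{|I\setminus I'|}\hat f_{Z^t,I'}.
\end{equation}
This combines the averaged shifted histograms of Scott (1985) with signed weights of the kind used for sparse grids (Griebel, Schneider and Zenger, 1992).

\section{A Generic Clustering Algorithm}\label{sec:gen}

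Given a small $\delta>0$, put $\psi=\psi(\delta)$, $\ell=\log(1/\delta)$ and
\begin{equation}\label{eq:par}
a=6s+17,\qquad\eta=\delta^a,\qquad
\eps=\bigl(2(1+\sqrt{2a})\psi/c_{\rm sep}\bigr)^\kappa\asymp\delta^{\gamma\kappa}.
\end{equation}
The algorithm of Steinwart (2015) needs sets with $M^{-\delta}_{\rho+\eps}\subset L_\rho\subset M^{+\delta}_{\rho-\eps}$. We keep its scan over levels but only require
\begin{equation}\label{eq:unc}
\mu(M^{-\delta}_{\rho+\eps}\setminus L_\rho)\le\eta,\qquad
\mu(L_\rho\setminus M^{+\delta}_{\rho-\eps})\le\eta\qquad\text{for all }\rho\ge\eps.
\end{equation}
Errors of small volume can change connected components arbitrarily, so we replace the count of components by a test. At level $\rho$ write $L=L_\rho$ and $L'=L_{\rho+2\eps}$.

\paragraph{The wall test.} This test succeeds if there are Borel sets $S,T$ with
\[
\dist(S,T)\ge\psi,\qquad\mu(L\setminus(S\cup T))\le\eta,\qquad\min\{\mu(S\cap L'),\mu(T\cap L')\}\ge v/2.
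\]
It then returns $S\cap L'$ and $T\cap L'$.

\paragraph{The convex test.} For $p=2$ there is an efficient substitute. Put
\[
\sigma=\psi/\sqrt\ell,\qquad\zeta=\eta/\delta,\qquad K=\lceil a\ell/\sigma^2\rceil.
\]
Let $\operatorname{fold}$ be the even $2$-periodic extension of the identity on $[0,1]$, applied to each coordinate. Let $X\sim\mu$ and $Y=\operatorname{fold}(X+\sigma\xi)$, with $\xi$ an independent standard normal vector. For a vector-valued function $g$ define
\[
\mathcal E(g)=\E\,\one_L(X)\one_L(Y)|g(X)-g(Y)|^2,\qquad
\mathcal S(g)=\iint_{L'\times L'}\min\{1,|g(x)-g(y)|^2\}.
\]
Let $\varphi(x)\in\R^N$ list the $L_2$-normalized functions $\prod_i\cos(\pi\nu_ix_i)$ with $\nu\in\mathbb N_0^d$ and $\sum_i\nu_i\le K$. The test maximizes $\mathcal S(g)$ over $g=W\varphi$, $W\in\R^{N\times N}$, subject to $\|g\|_2\le1$ and $\mathcal E(g)\le2\zeta$. Additive errors of $\zeta$ are allowed in evaluating $\mathcal E$ and $\mathcal S$ and in the maximization. The test succeeds if the computed value is at least $5v^2/4$. It then draws $z$ uniformly from $L'$ and returns $\{x\in L':|g(x)-g(z)|\le v/4\}$ and its complement in $L'$.

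\begin{algo}\label{alg}
Let $\hat\rho$ be the first level in $\{\eps,2\eps,\dots\}\cap[0,B]$ at which the test succeeds. Return $\rho_{\rm out}=\hat\rho+3\eps$ and the two sets produced by the test at level $\rho_{\rm out}$. If either step fails, return $0$ and two empty sets.
\end{algo}

\begin{theorem}\label{thm:gen}
Let $P\in\mathcal P$, let $\delta$ be small, and assume \eqref{eq:unc}. Run Algorithm~\ref{alg} with the wall test or, if $p=2$, with the convex test. With probability at least $1-\eps\delta$ over its internal randomization,
\[
\rho^*+2\eps\le\rho_{\rm out}\le\rho^*+6\eps.
\]
If $P\in\mathcal P'$, the expected loss of the returned sets is $\lesssim\delta^\varrho$. With the convex test, the number of arithmetic operations and of membership queries to the sets $L_\rho$ is polynomial in $d^K$ and $1/\delta$.
\end{theorem}

It remains to obtain \eqref{eq:unc} from data. Say that $r$ splits \emph{separate $S$ and $T$ with error $\eta_0$} if some list of at most $r$ splits has a union of cells $V$ with
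\[
\mu(S\setminus V)+\mu(T\cap V)\le\eta_0.
\]

\begin{theorem}[Separation]\label{thm:sep}
Let $\delta,\eta_0>0$. In each of the following cases there is a number $r_0$, independent of $d$, that works for all Borel sets $S,T\subset\X$ with $\dist(S,T)\ge\delta$.
\begin{itemize}
\item[(i)] If $2<p\le\infty$, then $r_0(p,\delta,\eta_0)$ axis-parallel splits separate $S$ and $T$ with error $\eta_0$.
\item[(ii)] If $p=2$ and $J\ge2$ is an integer, then $r_0(J,\delta,\eta_0)$ splits of degree less than $J$ separate $S$ and $T$ with error $\Phi(-\delta\sqrt{\pi J/2})+\eta_0$.
\end{itemize}
\end{theorem}

The next two theorems hold for every density $f\le B$ and all $\eps,\delta>0$. Write $\Delta$ for the supremum over $\rho\ge\eps$ of the two measures in \eqref{eq:unc}.

\begin{theorem}\label{thm:tree}
Let $\eta_0\in(0,1)$ and let $\mathcal H$ have VC dimension $h\ge1$. Suppose that $r_0$ splits from $\mathcal H$ separate any two sets at distance at least $\delta$ with error $\eta_0$. Take $\lambda=\eta_0^2/(r_0+3)$ and $L_\rho=\{\hat f_{\hat\pi}\ge\rho\}$. If $n\ge C(B,r_0,\eta_0)\,h$, then with probability at least $1-\eta_0$,
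\[
\Delta\le\eta_0+(B+2)\eta_0/\eps.
\]
\end{theorem}

\begin{theorem}\label{thm:forest}
Let $p=2$ and $L_\rho=\{\hat f\ge\rho\}$, with $\hat f$ as in \eqref{eq:forest}. Then
\[
\eps\,\E\Delta\le Be^{-q^2\delta^2}+\sqrt B\,e^{-k/(128q^2)}+\sqrt{B/m}+d^ke^{q+2}n^{-1/2}.
\]
This remains true if each $D_n(C)$ is replaced by any number within $n^{-1/2}$ of $P(C)$.
\end{theorem}

\section{Main Results}\label{sec:main}

Let $\mathcal R(n,d)=\inf_{\hat\rho}\sup_{P\in\mathcal P}\E|\hat\rho-\rho^*|$, and let $\mathcal R'(n,d)$ be the minimax expected loss for the clusters over $\mathcal P'$.

The upper bounds hold for all values of the class parameters. The lower bounds need classes that are not too small. We therefore assume throughout this section that
\[
B,c_{\rm flat},c_{\rm bound}\ge2,\qquad s\ge3,\qquad c_{\rm thick}\ge8,\qquad v\le\tfrac14,\qquad c_{\rm sep}\le2^{-1/\kappa},
\]
and that $\delta_0$ and $c_{\rm gap}$ are small enough in terms of $v,\kappa,\vartheta$.

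\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm:cons}
Let $d_n\ge3$ be any sequence of dimensions.
\begin{itemize}
\item[(i)] If $2<p\le\infty$, then $\mathcal R(n,d_n)\to0$ if and only if $n/\log d_n\to\infty$.
\item[(ii)] If $p=2$, then $\mathcal R(n,d_n)\to0$ if and only if $\log n/\log d_n\to\infty$.
\end{itemize}
The same conditions are sufficient for $\mathcal R'(n,d_n)\to0$, and they are necessary if $\vartheta\kappa\le1$. In case (i), a best-scored axis-parallel tree is consistent.
\end{theorem}

\subsection{Convergence Rates}

In this subsection $p=2$.

\subsubsection{Minimax Rates}

\begin{theorem}\label{thm:minimax}
For all large integers $J$,
\[
\Bigl(\frac{\log J}J\Bigr)^{\gamma\kappa/2}\lesssim\liminf_{d\to\infty}\mathcal R(d^J,d)\le\limsup_{d\to\infty}\mathcal R(d^J,d)\lesssim\Bigl(\frac{\log J}J\Bigr)^{\gamma\kappa/2}.
\]
The upper bound holds for $\mathcal R'$ with $\varrho$ in place of $\gamma\kappa$, and so does the lower bound if $\vartheta\kappa\le\alpha_0$. The upper bounds are attained by a best-scored tree with splits of degree less than $J$.
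\end{theorem}

\subsubsection{Optimal Rates for Statistical Query Algorithms}

A \emph{statistical query algorithm with budget $n$} (Kearns, 1998) does not see a sample. It adaptively chooses at most $n^2$ functions $\phi:\X\to[-1,1]$, and for each it receives $\int\phi\,dP$ up to an adversarial error of $n^{-2}$. Other fixed powers of $n$ would only change $J$ by a constant factor. Let $\mathcal R_{\rm SQ}$ and $\mathcal R'_{\rm SQ}$ be the minimax risks over such algorithms, which may be randomized.

\begin{theorem}\label{thm:sq}
\emph{(i)} Let $d\ge3$ and let $J=\log n/\log d$ be large. With suitable parameters, Algorithm~\ref{alg} with the forest \eqref{eq:forest} and the convex test runs in time polynomial in $n$ and satisfies
\[
\sup_{P\in\mathcal P}\E|\rho_{\rm out}-\rho^*|\lesssim\Bigl(\frac{\log^2J}J\Bigr)^{\gamma\kappa/2}.
\]
Its expected loss over $\mathcal P'$ is $\lesssim(\log^2J/J)^{\varrho/2}$. This holds both with $n$ observations and with a statistical query budget of $n$.

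\emph{(ii)} For all large integers $J$,
\[
\liminf_{d\to\infty}\mathcal R_{\rm SQ}(d^J,d)\gtrsim\Bigl(\frac{\log^2J}J\Bigr)^{\gamma\kappa/2}.
\]
If $\vartheta\kappa\le\alpha_0$, the same holds for $\mathcal R'_{\rm SQ}$ with $\varrho$ in place of $\gamma\kappa$.
\end{theorem}

\subsection{Comments and Discussions}

We first restate the results as the cost of estimating $\rho^*$ to a small fixed accuracy $\eps$, as $d\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Norm & Resource & Necessary and sufficient\\
\hline
$2<p\le\infty$ & observations & $\Theta_\eps(\log d)$\\
$p=2$ & observations & $d^{\,\Theta(\eps^{-2/(\gamma\kappa)}\log(1/\eps))}$\\
$p=2$ & query budget & $d^{\,\Theta(\eps^{-2/(\gamma\kappa)}\log^2(1/\eps))}$\\
\hline
\end{tabular}
\end{center}
The range $p\ge2$ is the natural one. For $p<2$ the cube itself is not thick in volume uniformly in $d$, because a slab of fixed $\ell_p$ width orthogonal to the diagonal has volume $O(d^{1/2-1/p})$.

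Next we compare with earlier rates. Up to logarithms, Steinwart (2015) obtains $n^{-\gamma\kappa/(2\gamma\kappa+d)}$ under metric thickness, and the exponent of Hang, Cai and Yang (2019) is also of order $1/d$. For fixed $d$ these rates are much faster than ours. For $n=d^J$ and $d\to\infty$ they are vacuous. This is not only a matter of analysis: a union of $n$ balls of fixed small radius, which is the level set estimator of Hang, Cai and Yang, then has vanishing volume. The exponential lower bound of Chaudhuri and Dasgupta (2010) does not conflict with our results, since its separating regions may have exponentially small mass.

The factor $J^{-1/2}$ agrees with the regression rate of Bizeul and Klartag (2025). The logarithms come from bridges of volume $\delta^{O(1)}$. A linear estimator pays for this small volume twice, once when it smooths and once when it truncates, as the first two terms in Theorem~\ref{thm:forest} show. By Theorem~\ref{thm:sep}(ii), a best-scored tree pays only once.

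Several ingredients are borrowed. Theorem~\ref{thm:sep}(i) follows the proof of the junta theorem of Friedgut (1998), and for $p=\infty$ it is essentially due to Austin (2016). Step~1 in the proof of part (ii) is a qualitative form of the decomposition of De and Servedio (2014); see also Herry, Malicet and Poly (2024). Step~2 is the mechanism behind the central limit theorem of Nualart and Peccati (2005). What we add is that the limit function is $J^{-1/2}$-Lipschitz in the variables of degree at least $J$, so that these can be discarded by isoperimetry. Theorem~\ref{thm:tree} uses an energy increment in the manner of Frieze and Kannan (1999). The query lower bound uses moment matching in the manner of Diakonikolas, Kane and Stewart (2017), with a random polynomial in place of a hidden direction.

Finally, we note the limits of these results. The constants are independent of $d$, so each cluster occupies a fixed fraction of the cube. The estimators are tuned with the class parameters. Theorem~\ref{thm:minimax} uses compactness and does not say how large $d$ must be. Theorem~\ref{thm:sq}(ii) concerns statistical queries and not all polynomial-time algorithms. For $\vartheta\kappa>\alpha_0$ we do not claim that the rates for the clusters are optimal.

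\section{Proofs}\label{sec:proofs}

Let $\mathcal N$ be the standard Gaussian measure in any dimension, and let $P_t$ be its Ornstein--Uhlenbeck semigroup. We use the following standard facts (Bakry, Gentil and Ledoux, 2014; Nourdin and Peccati, 2012).
\begin{itemize}
\item[(G1)] If $S$ and $T$ have Euclidean distance at least $r$, then $\min\{\mathcal N(S),\mathcal N(T)\}\le\Phi(-r/2)$ and $\mathcal N(S)\mathcal N(T)\le e^{-r^2/4}$.
\item[(G2)] For Lipschitz $g$, we have $\Var g\le\E|\nabla g|^2$ and $\E|g-\E g|\le2\E|\nabla g|$. Moreover $\|g-P_tg\|_2^2\le t\,\E|\nabla g|^2$, and the squared $L_2$ distance from $g$ to the polynomials of degree at most $k$ is at most $\E|\nabla g|^2/(k+1)$.
\item[(G3)] We have $\|P_tg\|_2\le\|g\|_{1+e^{-2t}}$. A polynomial $F$ of degree at most $k$ satisfies $\|F\|_4\le3^{k/2}\|F\|_2$ and $\|F\|_2\le3^k\|F\|_1$.
\item[(G4)] Let $u:\R\to[-1,1]$ be orthogonal in $L_2(\mathcal N)$ to all polynomials of degree less than $l$. If $\xi,\xi'$ are jointly normal and standard with correlation $r$, then $|\E u(\xi)u(\xi')|\le|r|^l$.
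\end{itemize}
Applying $\Phi$ to each coordinate maps $\mathcal N$ to $\mu$, and this map is $(2\pi)^{-1/2}$-Lipschitz in every $\ell_p$.

\subsection{The Generic Algorithm}

In the next two lemmas $p=2$. Let $Qg(x)=\E g(\operatorname{fold}(x+\sigma\xi))$. The cosine basis diagonalizes $Q$, with eigenvalues $e^{-\pi^2\sigma^2|\nu|^2/2}$. Hence $(X,Y)$ is exchangeable and $\langle\one_R,Q\one_R\rangle\ge\mu(R)^2$ for every Borel set $R$. The following inequalities are of the type proved by Pisier (1986) and Wang (1997).

\begin{lemma}\label{lem:Q}
For Borel sets $S,T\subset\X$ and $x,y\in\X$,
\[
\langle\one_S,Q\one_T\rangle\le e^{-\dist(S,T)^2/(2\sigma^2)},\qquad
(Q\one_T(y))^2\le Q\one_T(x)\,e^{|x-y|^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. Let $G=\dist(\operatorname{fold}(\cdot),S)$ and let $\tilde X$ be uniform on $\R^d/2\mathbb Z^d$. The folded pair $(\tilde X,\tilde X+\sigma\xi)$ has the law of $(X,Y)$, and almost surely
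\[
G(\tilde X+\sigma\xi)-G(\tilde X)=\sigma\int_0^1\langle\nabla G(\tilde X+t\sigma\xi),\xi\rangle\,dt.
\]
For each $t$, the point $\tilde X+t\sigma\xi$ is independent of $\xi$, and $|\nabla G|\le1$. By Jensen's inequality, the left side has moment generating function at most $e^{\theta^2\sigma^2/2}$ at $\theta$. Chernoff's bound gives the first claim.

For the second, put $w=(y-x)/\sigma$ and apply the Cauchy--Schwarz inequality to
$Q\one_T(y)=\E\,\one_T(\operatorname{fold}(x+\sigma\xi))e^{\langle\xi,w\rangle-|w|^2/2}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $A$ be thick in volume, let $\delta$ be small, and let $U=A^{-\delta}\cap L$ satisfy $\mu(A^{-\delta}\setminus U)\le\eta$. If $\mathcal E(g)\le4\zeta$, then
\[
\iint_{U\times U}\min\{1,|g(x)-g(y)|\}\le24\delta.
\]
\end{lemma}

\begin{proof}
We first show that every partition $U=S'\cup T'$ into sets of volume at least $\delta$ satisfies
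\begin{equation}\label{eq:flux}
\langle\one_{S'},Q\one_{T'}\rangle\ge\delta^{3s+7}.
\end{equation}
Put $\theta=\delta^{s+2}$, $S=S'\cap\{Q\one_{T'}\le\theta^2\delta\}$ and $T=T'\cap\{Q\one_{T'}>\theta\}$. By Lemma~\ref{lem:Q}, $\dist(S,T)\ge\sigma\sqrt\ell=\psi$. The set $R=T'\setminus T$ satisfies $\mu(R)^2\le\langle\one_R,Q\one_R\rangle\le\theta\mu(R)$, so $\mu(R)\le\theta$. If \eqref{eq:flux} fails, then also $\mu(S'\setminus S)\le\theta$ by Markov's inequality. Definition~\ref{def:thick}(b) then gives $2\theta+\eta\ge\delta^s(\delta-\theta)$, which is false for small $\delta$.

Now let $G$ be real-valued, and put
\[
t_-=\inf\{t:\mu(U\cap\{G\le t\})\ge\delta\},\qquad t_+=\sup\{t:\mu(U\cap\{G>t\})\ge\delta\}.
\]
Outside a set of volume $2\delta$ we have $t_-\le G\le t_+$ on $U$. Apply \eqref{eq:flux} to the cut at each $t\in(t_-,t_+)$ and integrate over $t$. This gives
\[
(t_+-t_-)\delta^{3s+7}\le\E\,\one_U(X)\one_U(Y)|G(X)-G(Y)|\le\mathcal E(G)^{1/2}.
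\]
Therefore $\iint_{U\times U}\min\{1,|G(x)-G(y)|\}\le4\delta+\delta^{-3s-7}\mathcal E(G)^{1/2}$.

Apply this to $G=\langle\xi',g\rangle$ and average over a standard normal vector $\xi'$. We have $\E\min\{1,|\langle\xi',w\rangle|\}\ge\frac14\min\{1,|w|\}$ for every $w$, and $\E\,\mathcal E(G)=\mathcal E(g)\le4\delta^{6s+16}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Since $\delta$ is small, $9\eps\le c_{\rm gap}$. Call a level $\rho\ge\eps$ \emph{low} if $\rho+\eps<\rho^*$, and \emph{high} if $\rho^*+2\eps\le\rho\le\rho^*+6\eps$. We show that each test fails at low levels, and that at high levels it succeeds and returns accurate sets. Then $\hat\rho\in[\rho^*-\eps,\rho^*+3\eps]$, so $\rho_{\rm out}$ is high, as required.

We use three consequences of \eqref{eq:unc}.
\begin{itemize}
\item[(F1)] At a low level, $M_{\rho+\eps}$ is connected, and $U=M^{-\delta}_{\rho+\eps}\cap L$ satisfies $\mu(L'\setminus U)\le v^2/4+2\eta$. This follows from Definition~\ref{def:thick}(a).
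\item[(F2)] At a high level, the sets $S_i=(A^i_{\rho-\eps})^{+\delta}$ satisfy
\[
\dist(S_1,S_2)\ge2\sqrt{2a}\,\psi,\qquad\mu(L\setminus(S_1\cup S_2))\le\eta,\qquad\mu(L'\cap S_i)\ge v-\eta.
\]
The first bound comes from \eqref{eq:par} and $\delta\le\psi$. The last holds because $(A^i_{\rho^{**}})^{-\delta}\subset S_i\cap M^{-\delta}_{\rho+3\eps}$.
\item[(F3)] At a high level, if $P\in\mathcal P'$, the sets $U_i=(A^i_{\rho+\eps})^{-\delta}\cap L$ satisfy
\[
\mu(U_i\triangle A_i^*)+\mu(L'\triangle(U_1\cup U_2))\lesssim\delta^\varrho.
\]
Indeed, for $\rho^*<t\le\rho^*+9\eps$, both sets $(A^i_t)^{\pm\delta}$ differ from $A_i^*$ by a volume $\lesssim\delta^{\alpha_0}+\eps^\vartheta$.
\end{itemize}

\emph{The wall test.} Suppose that $S,T$ pass the test at a low or high level, and let $A$ be a component of $M_{\rho+\eps}$. Then $\mu(A^{-\delta}\setminus(S\cup T))\le2\eta$. By thickness, one of $S,T$ meets $A^{-\delta}$ in volume at most $2\eta\delta^{-s}\le\delta$.

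At a low level, (F1) shows that this set meets $L'$ in volume less than $v/2$, a contradiction. At a high level, $S_1,S_2$ pass the test by (F2). For any passing pair, each $U_i$ lies in $S$ or in $T$ up to volume $2\delta$. Both $S$ and $T$ contain volume $v/2$ of $L'$, so under (F3) the sets $U_1,U_2$ lie on different sides. The loss is then $\lesssim\delta^\varrho$.

\emph{The convex test.} If it succeeds, it produces $g$ with $\mathcal E(g)\le4\zeta$ and $\mathcal S(g)\ge v^2$. At a low level this is impossible, since Lemma~\ref{lem:conc} and (F1) give $\mathcal S(g)\le24\delta+v^2/2+4\eta$.

At a high level, put $V=S_1^{+\sqrt{2a}\psi}$ and $g_0=Q\one_V$. By Lemma~\ref{lem:Q}, both $\int_{S_1}(1-g_0)$ and $\int_{S_2}g_0$ are at most $e^{-a\ell}=\eta$. Let $g$ be the projection of $g_0$ onto the span of the entries of $\varphi$. Then $\|g\|_2\le1$ and $\|g-g_0\|_2^2\le e^{-\pi^2\sigma^2K}\le\eta$. Hence
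\[
\int_{L\cup S_1\cup S_2}(g-\one_{S_1})^2\le8\eta.
\]
Lemma~\ref{lem:Q} and (F2) also give $\mathcal E(\one_{S_1})\le4\eta$. Since $\mathcal E(G)\le4\int_LG^2$ for every $G$, we get $\mathcal E(g)\le72\eta\le\zeta$. Pairs with one point in each $L'\cap S_i$ give $\mathcal S(g)\ge2(v-\eta)^2-O(\sqrt\eta)\ge3v^2/2$. So the test succeeds.

Now let $P\in\mathcal P'$ and let $g$ be the function found by the test. By Lemma~\ref{lem:conc} and Markov's inequality, there are vectors $c_1,c_2$ such that $G_i=U_i\cap\{|g-c_i|\le v/8\}$ satisfies $\mu(U_i\setminus G_i)\lesssim\delta$. If $|c_1-c_2|\le v/2$, then (F3) gives $\mathcal S(g)\le9v^2/16+O(\delta^\varrho)<v^2$. Thus $|c_1-c_2|>v/2$. With probability $1-O(\delta^\varrho)$ the point $z$ lies in some $G_i$. The condition $|g(x)-g(z)|\le v/4$ then holds on all of $G_i$ and nowhere on $G_{3-i}$. By (F3), the expected loss is $\lesssim\delta^\varrho$.

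\emph{Running time.} With $\Sigma=W^\top W$, the quantity $|g(x)-g(y)|^2$ is linear in $\Sigma$, and $\|g\|_2^2=\operatorname{tr}\Sigma$. So $\mathcal E$ is linear and $\mathcal S$ is concave in $\Sigma$. We have $N\le(d+1)^K$ and $|\varphi|^2\le2^KN$. On $\{\Sigma\succeq0,\operatorname{tr}\Sigma\le1\}$ the integrands are therefore bounded and Lipschitz, with constant $2^{K+2}N$.

By Hoeffding's inequality and a net argument, averages over polynomially many simulated pairs approximate $\mathcal E$ and $\mathcal S$ within $\zeta$, uniformly in $\Sigma$ and over all tested levels, with probability at least $1-\eps\delta/2$. The simulated problem is a semidefinite program of polynomial size. Finally, $\mathcal S(g)\ge v^2$ implies $\mu(L')\ge v$, so $z$ can be drawn by rejection with failure probability at most $\eps\delta/2$.
\end{proof}

\subsection{The Separation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(i)]
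Let $g=\min\{\delta,\dist(\cdot,S)\}$ and let $G=g\circ\Phi$ be its lift to Gaussian space. With $p'<2$ the conjugate exponent, $\sum_i|\partial_iG|^{p'}\le1$ almost everywhere. Put $b_i=\E|\partial_iG|^{p'}$ and $I=\{i:b_i>\theta\}$, so that $|I|\le1/\theta$. Let $\E_I$ be conditional expectation given the coordinates in $I$.

Take $t>0$ so small that $u=1+e^{-2t}\ge p'$. By (G2), (G3) and $\partial_iP_tG=e^{-t}P_t\partial_iG$,
\[
\|P_tG-\E_IP_tG\|_2^2\le\sum_{i\notin I}\|\partial_iG\|_u^2\le\sum_{i\notin I}b_i^{2/u}\le\theta^{2/u-1}.
\]
Hence $\|g-\E_Ig\|_2\le\sqrt t+\theta^{1/u-1/2}$. The function $\E_Ig$ is $1$-Lipschitz on $[0,1]^I$, so averaging it over a grid of mesh $1/q$ changes it by at most $\sqrt{|I|}/q$. Choosing $t$, then $\theta$, then $q$, we obtain a step function $\bar g$ with $\|g-\bar g\|_2^2\le\eta_0\delta^2/4$ that uses at most $q/\theta$ splits. Since $g=0$ on $S$ and $g=\delta$ on $T$, the set $V=\{\bar g<\delta/2\}$ works.
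\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}(ii)]
We work in Gaussian space, where the preimages of $S$ and $T$ have distance at least $\tau=\sqrt{2\pi}\delta$. The target error is $\Phi(-\tau\sqrt J/2)+\eta_0$. Suppose the claim fails. Then for each $\nu\in\mathbb N$ there are sets $S_\nu,T_\nu\subset\R^{d_\nu}$ at distance at least $\tau$ for which $\nu$ splits do not suffice. Put $g_\nu=\min\{\tau,\dist(\cdot,S_\nu)\}$ and fix a small $\theta>0$.

\emph{Step 1: primitive polynomials.} Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal A_k$ be the space of $L_2$-bounded sequences $(F_\nu)$ of polynomials of degree at most $k$ on $\R^{d_\nu}$. Give it the inner product $\lim_{\mathcal U}\E F_\nu F'_\nu$ and factor out null sequences. As an ultraproduct of Hilbert spaces, it is a Hilbert space. We have $\mathcal A_k=\mathcal A_{k-1}\oplus\mathcal W_k$, where $\mathcal W_k$ consists of the sequences in the $k$th Wiener chaos. By (G3), multiplication $\mathcal A_i\times\mathcal A_j\to\mathcal A_{i+j}$ is well defined and continuous.

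Call an element of $\mathcal W_k$, $k\ge1$, \emph{primitive of degree $k$} if it is orthogonal to all products $FF'$ with $F\in\mathcal A_i$, $F'\in\mathcal A_{k-i}$ and $0<i<k$. Let $\mathcal B_k$ be the closed span of the constants and of the products of primitive elements with total degree at most $k$.

We claim that $\mathcal B_k=\mathcal A_k$. This is clear for $k=0$. Assume it below $k$, and let $F\in\mathcal A_k$ be orthogonal to $\mathcal B_k$. Then $F$ is orthogonal to $\mathcal A_{k-1}=\mathcal B_{k-1}$ and to $\mathcal A_i\mathcal A_{k-i}=\mathcal B_i\mathcal B_{k-i}\subset\mathcal B_k$ for $0<i<k$. So $F$ is primitive. Thus $F\in\mathcal B_k$, and $F=0$.

By (G2), the functions $g_\nu$ are approximated uniformly in $\nu$ by polynomials of bounded degree. The claim therefore gives primitive elements $Y_1,\dots,Y_m$, of degrees $k_1,\dots,k_m$, and a polynomial $G_0$ on $\R^m$ with
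\begin{equation}\label{eq:approx}
\lim\nolimits_{\mathcal U}\|g_\nu-G_0(\mathbf Y_\nu)\|_2\le\theta,\qquad\mathbf Y_\nu=(Y_{1,\nu},\dots,Y_{m,\nu}).
\end{equation}
Primitive elements of one degree form a linear space, so we may take the $Y_i$ orthonormal.

\emph{Step 2: the gradients become orthogonal.} Write $Y_{i,\nu}=I_{k_i}(t_{i,\nu})$ as a multiple Wiener integral of a symmetric tensor. For symmetric tensors $t,t',t''$ of orders $k,r,k-r$ we have
\[
\E\,I_k(t)I_r(t')I_{k-r}(t'')=k!\,\langle t,t'\otimes t''\rangle.
\]
View $t_{i,\nu}$ as a $d_\nu^r\times d_\nu^{k_i-r}$ matrix with $0<r<k_i$, and take for $t',t''$ its top singular vectors. Primitivity shows that its operator norm tends to $0$ along $\mathcal U$. The contraction $t_{i,\nu}\otimes_rt_{j,\nu}$ is a product of two such matrices, each with bounded Frobenius norm. So it tends to $0$ whenever $1\le r\le\min(k_i,k_j)$ and $r<\max(k_i,k_j)$.

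The product formula for multiple integrals (Nourdin and Peccati, 2012) gives
\[
\langle\nabla Y_{i,\nu},\nabla Y_{j,\nu}\rangle=\sum_{r=1}^{\min(k_i,k_j)}r\,r!\binom{k_i}r\binom{k_j}rI_{k_i+k_j-2r}(t_{i,\nu}\tilde\otimes_rt_{j,\nu}),
\]
where the tilde denotes symmetrization. Only a term with $r=k_i=k_j$ survives, and it equals $k_i\E Y_{i,\nu}Y_{j,\nu}$. Thus
\begin{equation}\label{eq:grad}
\langle\nabla Y_{i,\nu},\nabla Y_{j,\nu}\rangle\to k_i\one_{i=j}\quad\text{in }L_2.
\end{equation}
Only finitely many limits are involved. We may therefore pass to an ordinary subsequence along which \eqref{eq:approx} and \eqref{eq:grad} hold and $(g_\nu,\mathbf Y_\nu)$ converges in law to some $(\Gamma,\mathbf Y)$.

For $\phi\in C_c^\infty(\R^m)$, Gaussian integration by parts gives
\[
k_i\E\,Y_{i,\nu}\phi(\mathbf Y_\nu)=\sum_j\E\,\partial_j\phi(\mathbf Y_\nu)\langle\nabla Y_{j,\nu},\nabla Y_{i,\nu}\rangle.
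\]
In the limit, $\E\,\mathbf Y_i\phi(\mathbf Y)=\E\,\partial_i\phi(\mathbf Y)$ for every $i$. Hence $\mathbf Y$ is standard normal.

\emph{Step 3: the limit is flat in the directions of high degree.} Put $G(y)=\E[\Gamma\mid\mathbf Y=y]$. By \eqref{eq:approx} and Fatou's lemma, $\|\Gamma-G(\mathbf Y)\|_2\le\|\Gamma-G_0(\mathbf Y)\|_2\le\theta$.

For $\phi\in C_c^\infty(\R^m,\R^m)$, consider the vector field $W_\nu=\sum_ik_i^{-1/2}\phi_i(\mathbf Y_\nu)\nabla Y_{i,\nu}$. Since $|\nabla g_\nu|\le1$, integration by parts yields
\[
\E\,g_\nu\sum_i\Bigl(k_i^{1/2}Y_{i,\nu}\phi_i(\mathbf Y_\nu)-k_i^{-1/2}\sum_j\partial_j\phi_i(\mathbf Y_\nu)\langle\nabla Y_{j,\nu},\nabla Y_{i,\nu}\rangle\Bigr)=\E\langle\nabla g_\nu,W_\nu\rangle\le\E|W_\nu|.
\]
By \eqref{eq:grad}, this becomes in the limit
\[
\E\,G(\mathbf Y)\sum_i\sqrt{k_i}\bigl(\mathbf Y_i\phi_i(\mathbf Y)-\partial_i\phi_i(\mathbf Y)\bigr)\le\E|\phi(\mathbf Y)|.
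\]
Let $\tilde\phi$ be $\phi$ times the Gaussian density. The last inequality says $-\int G\sum_i\sqrt{k_i}\,\partial_i\tilde\phi_i\le\int|\tilde\phi|$, and $\tilde\phi$ is an arbitrary test field. So $G$ has a Lipschitz version with
\begin{equation}\label{eq:flat}
\sum_ik_i(\partial_iG)^2\le1\quad\text{almost everywhere}.
\end{equation}

\emph{Step 4: isoperimetry in the fibers.} Write $y=(y',y'')$, where $y'$ collects the coordinates with $k_i<J$. By \eqref{eq:flat}, each function $G(y',\cdot)$ is $J^{-1/2}$-Lipschitz. The sets $\{G(y',\cdot)\le\sqrt\theta\}$ and $\{G(y',\cdot)\ge\tau-\sqrt\theta\}$ thus have distance at least $(\tau-2\sqrt\theta)\sqrt J$. By (G1), one of them has Gaussian measure at most
\[
\beta_\theta=\Phi\bigl(-(\tau/2-\sqrt\theta)\sqrt J\bigr).
\]
Let $V_0$ be the set of $y'$ for which the second one does. Let $V_1$ be a finite union of boxes with $\mathcal N(V_0\triangle V_1)\le\theta$. Since $\Pr(|\Gamma-G(\mathbf Y)|>\sqrt\theta)\le\theta$, we obtain
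\[
\Pr(\Gamma=0,\mathbf Y'\notin V_1)+\Pr(\Gamma=\tau,\mathbf Y'\in V_1)\le\beta_\theta+2\theta.
\]
The boundary of $V_1$ is null. By the portmanteau theorem, the sets $V^\nu=\{\mathbf Y'_\nu\in V_1\}$ satisfy
\[
\limsup_\nu\bigl(\mathcal N(S_\nu\setminus V^\nu)+\mathcal N(T_\nu\cap V^\nu)\bigr)\le\beta_\theta+2\theta.
\]
For small $\theta$ this is strictly below the target error. Each $V^\nu$ is defined by a fixed number of inequalities in nonconstant polynomials of degree less than $J$. Their coefficients can be made rational at an arbitrarily small cost in measure. This contradicts the choice of $S_\nu,T_\nu$ for large $\nu$.
\end{proof}

\subsection{The Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The empty list has score $1$, so $|\hat\pi|\le B^2/\lambda$. Put $r_1=B^2/\lambda+r_0$. The cells of lists of length at most $r_1$ form a class of VC dimension at most $C(r_1)h$. For such lists $\|\hat f_\pi-f_\pi\|_1\le2^{r_1}\sup_C|D_n(C)-P(C)|$, and the supremum has expectation at most $C(r_1)\sqrt{h/n}$. So, with probability at least $1-\eta_0$,
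\[
\|\hat f_\pi-f_\pi\|_1\le\frac\lambda{2B}\quad\text{and hence}\quad\bigl|\|\hat f_\pi\|_2^2-\|f_\pi\|_2^2\bigr|\le\lambda\qquad\text{whenever }|\pi|\le r_1.
\]
Let $\pi'$ extend $\hat\pi$ by at most $r_0$ splits. Comparing their scores gives
\[
\|f_{\pi'}-f_{\hat\pi}\|_2^2=\|f_{\pi'}\|_2^2-\|f_{\hat\pi}\|_2^2\le\lambda(r_0+3)=\eta_0^2.
\]
Therefore every union $C$ of cells of $\pi'$ satisfies
\begin{equation}\label{eq:cal}
\Bigl|\int_C(f-\hat f_{\hat\pi})\Bigr|\le2\eta_0.
\end{equation}

For the first measure in \eqref{eq:unc} we may assume $\rho+\eps\le B$. Let $V$ separate $S=M^{-\delta}_{\rho+\eps}$ from $T=\X\setminus M_{\rho+\eps}$, and put $C=V\setminus L_\rho$. Then $\int_C\hat f_{\hat\pi}\le\rho\mu(C)$ and $\int_Cf\ge(\rho+\eps)\mu(C)-B\eta_0$. By \eqref{eq:cal}, $\mu(C)\le(B+2)\eta_0/\eps$, and $\mu(S\setminus L_\rho)\le\eta_0+\mu(C)$.

For the second measure, take $S=\X\setminus M^{+\delta}_{\rho-\eps}$, $T=M_{\rho-\eps}$ and $C=V\cap L_\rho$. Then $\int_C\hat f_{\hat\pi}\ge\rho\mu(C)$ and $\int_Cf\le(\rho-\eps)\mu(C)+B\eta_0$, and we conclude in the same way.
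\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Let $\mathsf A_Z$ average a function over the cells of the grid that cuts all $d$ coordinates. Its mean over $Z$ is a tensor power $\mathsf A=\mathsf A_1^{\otimes d}$. Let $\Pi$ be the orthogonal projection onto the Hoeffding components of order at most $k$. With $P$ in place of $D_n$, the forest equals $m^{-1}\sum_t\Pi\mathsf A_{Z^t}f$.

We first bound the spectrum of $\mathsf A_1$. Two points within $1/(2q)$ of each other share an interval with probability at least $1/2$. Hence
\[
\langle g,g-\mathsf A_1g\rangle\ge\frac q4\,\mathcal D,\qquad\mathcal D=\iint_{|x-y|\le1/(2q)}(g(x)-g(y))^2.
\]
Divide $[0,1]$ into $4q$ equal intervals. Join two independent uniform points through independent uniform points of the intervals between them. The Cauchy--Schwarz inequality then gives $2\Var g\le(4q)^3\mathcal D$. So $\mathsf A_1$, which is positive semidefinite, has norm at most $1-1/(128q^2)$ on centered functions. As $\|f\|_2^2\le B$, it follows that $\|\mathsf Af-\Pi\mathsf Af\|_2\le\sqrt Be^{-k/(128q^2)}$.

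Using only $m$ shifts adds an expected error of at most $\sqrt{B/m}$. For each shift, the number of cells in \eqref{eq:forest} is $\sum_{j\le k}\binom dj(q+2)^j\le d^ke^{q+2}$, and each cell adds an expected $L_1$ error of at most $n^{-1/2}$. So the last three terms in the theorem bound $\E\|\hat f-\mathsf Af\|_1$.

Next let $\dist(S,T)\ge\delta$. The uniform law $\mu_C$ on a grid cell is a $1/(2q)$-Lipschitz image of $\mathcal N$, so (G1) gives $\mu_C(S)\mu_C(T)\le e^{-q^2\delta^2}$. Averaging over cells and shifts yields $\langle\one_S,\mathsf A\one_T\rangle\le e^{-q^2\delta^2}$.

Take the same two pairs $(S,T)$ as in the previous proof. For the first pair, $\mathsf Af\ge\rho+\eps-B\mathsf A\one_T$. For the second, $\mathsf Af\le\rho-\eps+B\mathsf A\one_T$. Thus $\eps\le B\mathsf A\one_T+|\hat f-\mathsf Af|$ on $S\setminus L_\rho$ and on $S\cap L_\rho$, respectively. Integration gives $\eps\Delta\le Be^{-q^2\delta^2}+\|\hat f-\mathsf Af\|_1$.
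\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:cons}--\ref{thm:sq}]
The errors of Algorithm~\ref{alg} are bounded. By Theorem~\ref{thm:gen}, the two risks are therefore $\lesssim\delta^{\gamma\kappa}$ and $\lesssim\delta^\varrho$ as soon as $\Pr(\Delta>\eta)\lesssim\eps\delta$. Put $b=a+2\gamma\kappa+1$. For small $\delta$, this condition follows from Theorem~\ref{thm:tree} with $\eta_0=\delta^b$. It also follows, by Markov's inequality, from $\eps\,\E\Delta\lesssim\delta^b$. (A best-scored tree estimator takes countably many values, so the choice of a wall raises no measurability issue.)

\emph{Axis-parallel trees.} Let $p>2$ and fix a small $\delta$. Axis-parallel splits have VC dimension $\lesssim\log d$. By Theorems~\ref{thm:sep}(i) and~\ref{thm:tree}, the condition holds for $n\ge C(\delta)\log d$. As $\delta$ is arbitrary, this proves sufficiency in Theorem~\ref{thm:cons}(i).

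\emph{Trees with polynomial splits.} Let $p=2$ and $\delta=\sqrt{b\log J/J}$. Then
\[
\Phi(-\delta\sqrt{\pi J/2})\le\tfrac12e^{-J\delta^2/2}=\tfrac12J^{-b/2}\le\tfrac12\delta^b,
\]
so Theorem~\ref{thm:sep}(ii) gives separation with error $\delta^b$. The splits have VC dimension at most $(d+1)^{J-1}=o(d^J)$. Hence Theorem~\ref{thm:tree} applies with $n=d^J$ once $d$ is large enough in terms of $J$. This proves the upper bounds in Theorem~\ref{thm:minimax}.

\emph{Forests.} Take
\[
\delta=C_0\log J/\sqrt J,\qquad q=\lceil\sqrt{b\ell}/\delta\rceil,\qquad k=\lfloor J/8\rfloor,\qquad m=n.
\]
For a large constant $C_0$ and large $J$ we have $\ell\le\log J$, $k/(128q^2)\ge b\ell$, $q+2\le k$ and $K\le J$. In particular $d^ke^{q+2}\le d^{2k}\le n^{1/4}$, and $n^{-1/4}\le3^{-J/4}\le\delta^b$. Theorem~\ref{thm:forest} gives $\eps\,\E\Delta\lesssim\delta^b$. The forest uses at most $n^{5/4}$ cell probabilities, and $d^K\le n$. This proves Theorem~\ref{thm:sq}(i), and with it sufficiency in Theorem~\ref{thm:cons}(ii).
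\end{proof}

\subsection{The Lower Bounds}

Write $t=x_1-\frac12$ and $x'=(x_2,\dots,x_d)$. For the class $\mathcal P$ put $\beta=1/\kappa$. For $\mathcal P'$ assume $\vartheta\kappa\le1$ and put $\beta=\vartheta$. Given a small $\delta$, let $w=\delta^\gamma$ and $h=(2w)^\kappa$, so that $h^\beta\ge2w$.

A \emph{pattern} is a function $\omega(x')\in\{\pm1\}$ with mean zero that is continuous outside a closed null set. Let $E\subset[0,1]^{d-1}$ be the closure of the interior of $\{\omega=1\}$. The pattern is \emph{good} if $E^{-\delta}$ has volume at least $\delta$. Define
\[
f_0=\rho_0+h\one_{|t|\ge w}+|t|^{1/\beta}\one_{|t|\ge h^\beta},\qquad f_\omega=f_0+h\,\omega(x')\one_{|t|<w},
\]
where $\rho_0$ makes $f_0$ a density. We have $1-2^{-1/\beta}-h\le\rho_0\le1$. So for small $\delta$ both functions are densities bounded by $2$. Call the distributions $P_0$ and $P_\omega$.

\begin{lemma}\label{lem:two}
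For every $p\in[2,\infty]$ and every good pattern, $P_0$ and $P_\omega$ belong to the class under consideration. Their split levels differ by $h\asymp\delta^{\gamma\kappa}$, and the loss between their clusters is at least $h^\beta$.
\end{lemma}

\begin{proof}
Take $\rho^{**}=\rho_0+h+8^{-1/\beta}$. For $e>0$, both densities have the level set $\{|t|\ge\max(e,h)^\beta\}$ at level $\rho_0+h+e$. The lower level sets of $f_0$ are $\X$ up to $\rho_0$, and $\{|t|\ge w\}$ on $(\rho_0,\rho_0+h]$. Those of $f_\omega$ are $\X$ up to $\rho_0-h$, and the connected set
\[
M=\{|t|\ge w\}\cup\{x'\in E\}
\]
on $(\rho_0-h,\rho_0+h]$. So the split levels are $\rho_0$ and $\rho_0+h$. The clusters are $\{\pm t\ge w\}$ and $\{\pm t\ge h^\beta\}$, and the loss between them is $2(h^\beta-w)\ge h^\beta$.

At height $e$ above either split level, the gap between the components is at least $(e/2)^{1/\kappa}$, and $\mu(\{0<f-\rho^*<e\})\le2e^\beta$. The components there are slabs $\{\pm t\ge c\}$ with $c\le1/8$, which satisfy the boundary condition. Definition~\ref{def:thick}(a) holds because each eroded component contains a slab $\{\pm t>1/4\}$, and each boundary tube has volume at most $2w+2\delta_0$.

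It remains to check Definition~\ref{def:thick}(b) at every scale $r\le\delta_0$. Let $A$ be $M$ or $\X$. Let $S,T\subset A^{-r}$ have distance at least $\psi(r)$, and put $m_0=\min\{\mu(S),\mu(T)\}$. Suppose that $\mu(A^{-r}\setminus(S\cup T))<r^sm_0$. The function $g=\min\{1,\dist(\cdot,S)/\psi(r)\}$ is $1/\psi(r)$-Lipschitz in the Euclidean norm, and its gradient vanishes almost everywhere on $S\cup T$. Since $s\ge3$, we get $\int_{A^{-r}}|\nabla g|\le r^2m_0$.

Put $D_\pm=A^{-r}\cap\{\pm t>0\}$. Each section $D_\pm(x')$ is an interval containing $\{\pm t>1/4\}$. Let $g_\pm$ be the mean of $g$ over the box $\{\pm t>1/4\}$. On each section,
\[
\sup_{D_\pm(x')}|g-g_\pm|\le4\int_{\pm t>1/4}|g-g_\pm|\,dt+\int_{D_\pm(x')}|\partial_tg|\,dt.
\]
Integrate over $x'$ and use the $L_1$ inequality of (G2), transported to the box. With an absolute constant $C$, this gives
\begin{equation}\label{eq:hang}
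\int\sup_{D_\pm(x')}|g-g_\pm|\,dx'\le Cr^2m_0.
\end{equation}
At least half of $S$ lies in one of $D_\pm$, and $g=0$ there. So one of $g_\pm$ is at most $2Cr^2$. In the same way, one of them is at least $1-2Cr^2$.

On the other hand, the intervals $D_+(x')$ and $D_-(x')$ are within $\psi(r)/2$ of each other for a set of $x'$ of volume at least $r$. This is trivial for $A=\X$. For $A=M$ and $r\le\delta$, the intervals touch when $x'\in E^{-\delta}$. For $r>\delta$, their distance is always at most $2(w+r)\le4r^\gamma$. Integrating over this set and using \eqref{eq:hang} gives $|g_+-g_-|\le\frac12+2Cr$. This is a contradiction, since $\delta_0$ is small. If $A$ is a slab, only one of $D_\pm$ is present, and \eqref{eq:hang} gives the contradiction directly.
\end{proof}

We use Le Cam's inequality in the following form. If a mixture of the laws $P_\omega^n$ over good patterns is within total variation distance $\theta$ of $P_0^n$, then
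\begin{equation}\label{eq:lecam}
\mathcal R(n,d)\ge h(1-\theta)/2,\qquad\mathcal R'(n,d)\ge h^\vartheta(1-\theta)/2,
\end{equation}
for the respective choices of $\beta$. Note that $h^\vartheta\asymp\delta^\varrho$ when $\vartheta\kappa\le\alpha_0$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:cons}(i)]
Suppose that $n\le C_1\log d$ along a subsequence. Use the good patterns $\sgn(x_i-\frac12)$, $2\le i\le d$, which are orthogonal. The $\chi^2$ divergence of their uniform mixture from $P_0^n$ is
\[
\frac{(1+2wh^2/\rho_0)^n-1}{d-1}.
\]
Fix $\delta$ so small that $2C_1wh^2/\rho_0\le1$. The divergence is then at most $1$, so \eqref{eq:lecam} holds with $\theta=1/2$.
\end{proof}

From now on $p=2$, and the pattern is random. Let $y=(x_3,\dots,x_d)$. For an integer $j\ge1$, let $H$ be the centered Gaussian field with covariance $\mathsf r(y,\tilde y)^j$, where
\[
\mathsf r(y,\tilde y)=\frac1{d-2}\sum_i\cos2\pi(y_i-\tilde y_i).
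\]
It is a random trigonometric polynomial with unit variance. For independent uniform $y,\tilde y$, Hoeffding's inequality gives
\begin{equation}\label{eq:mom}
\E|\mathsf r(y,\tilde y)|^k\le C(k)\,d^{-k/2}.
\end{equation}

\begin{lemma}\label{lem:pat}
For each integer $l\ge1$ there is a function $u:\R\to\{\pm1\}$ with finitely many jumps that equals $1$ on $[4\sqrt l,\infty)$ and is orthogonal in $L_2(\mathcal N)$ to all polynomials of degree less than $l$. Suppose that $\delta$ is small and
\begin{equation}\label{eq:cond}
4\sqrt l+7\delta\sqrt j\le\sqrt{\log(1/\delta)}.
\end{equation}
Then the pattern $\omega=\sgn(x_2-\frac12)\,u(H(y))$ is good with probability tending to $1$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Put $R=4\sqrt l$. By (G3), every polynomial $F$ of degree at most $l$ satisfies
\[
\int_R^\infty|F|\,d\mathcal N\le e^{-R^2/4}3^l\|F\|_1\le\|F\|_1/4.
\]
So the functional $\int_{-\infty}^R|F|\,d\mathcal N+\int_R^\infty F\,d\mathcal N$ is at least $\|F\|_1/2$, and it has a minimizer $F$ among the monic polynomials of degree $l$. Let $u=\sgn F$ below $R$ and $u=1$ from $R$ on. The first-order conditions are exactly the required orthogonality relations.

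Next, we have
\[
\E(H(y)-H(\tilde y))^2\le2j(1-\mathsf r(y,\tilde y))\le4\pi^2j|y-\tilde y|^2/(d-2).
\]
The right side is the squared increment of the linear field $2\pi\sqrt{j/(d-2)}\langle\xi,y\rangle$. By the Sudakov--Fernique comparison inequality, for each $y$ the variable $\sup_{|\tilde y-y|\le\delta}(H(y)-H(\tilde y))$ has mean at most $2\pi\delta\sqrt j$. By (G2), its variance is at most $4\pi^2j\delta^2/(d-2)$. So the volume of the set of $y$ where it exceeds $7\delta\sqrt j$ tends to $0$ in probability.

With $\ell=\log(1/\delta)$, the volume of $\{H>\sqrt\ell\}$ has mean $\Phi(-\sqrt\ell)$. Its variance tends to $0$ by (G4) and \eqref{eq:mom}. By \eqref{eq:cond}, the set of $y$ with $H>R$ on the whole closed $\delta$-ball around $y$ therefore has volume at least $\Phi(-\sqrt\ell)-o_P(1)$. The product of this set with $\{x_2>3/4\}$ lies in $E^{-\delta}$. Finally, $\Phi(-\sqrt\ell)/4>\delta$ for small $\delta$.
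\end{proof}

Conditioning on the event that the pattern is good thus changes its law by $o(1)$ in total variation. We may ignore this conditioning below.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax} and of necessity in Theorem~\ref{thm:cons}(ii)]
Let $n=d^J$, $l=1$, $j=3J$ and $\delta=\frac1{50}\sqrt{\log J/J}$. For large $J$ we have $\log(1/\delta)\ge\frac13\log J$, so \eqref{eq:cond} holds.

The pair $(t,y)$ has the same law under $P_0$ and every $P_\omega$, and $y$ is uniform. Given $(t,y)$, the coordinate $x_2$ has density
\[
1+(h/\rho_0)\one_{|t|<w}\sgn(x_2-\tfrac12)\,u(H(y)).
\]
Condition on the $n$ pairs $(t^{(i)},y^{(i)})$. The remaining data depend on $H$ only through the vector $(H(y^{(i)}))_{i\le n}$, which has a law $N(0,\Sigma)$ with unit diagonal. If $\Sigma$ were the identity, these data would have exactly their law under $P_0^n$, since $u$ has mean zero.

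The total variation distance between $N(0,\Sigma)$ and $N(0,I)$ is at most $2\|\Sigma-I\|_F$. This is trivial if the norm exceeds $1/2$, and follows from Pinsker's inequality otherwise. By \eqref{eq:mom},
\[
\E\|\Sigma-I\|_F\le n(\E\,\mathsf r^{2j})^{1/2}\le C(J)\,d^{-J/2}\to0.
\]
So \eqref{eq:lecam} holds with $\theta\to0$, which gives the lower bounds in Theorem~\ref{thm:minimax}.

If $\log n/\log d_n\not\to\infty$, then along a subsequence $n\le d_n^J$ for some large fixed $J$, and $d_n\to\infty$. Minimax risks do not increase with the sample size, so the same bound proves necessity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}(ii)]
Let $n=d^J$ and take
\[
l=\Bigl\lceil\frac{\log J}{400}\Bigr\rceil,\qquad j=\Bigl\lceil\frac{13J}l\Bigr\rceil,\qquad\delta=\frac{\log J}{2000\sqrt J}.
\]
For large $J$, the left side of \eqref{eq:cond} is at most $\frac12\sqrt{\log J}$ and the right side is at least $\sqrt{(\log J)/3}$. So \eqref{eq:cond} holds.

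For a fixed query $\phi$ we can write $\int\phi\,d(P_\omega-P_0)=\int\tilde\phi(y)u(H(y))\,dy$, where $\tilde\phi$ is nonrandom and $|\tilde\phi|\le1$. By (G4) and \eqref{eq:mom},
\[
\E\Bigl(\int\phi\,d(P_\omega-P_0)\Bigr)^2\le\E|\mathsf r|^{jl}\le C(J)\,n^{-13/2}.
\]
Let the oracle answer $\int\phi\,dP_0$ whenever this is permitted. Fix the internal randomness of the algorithm. Under $P_0$ it then asks a fixed sequence of at most $n^2$ queries. By Chebyshev's inequality, the probability that any of these answers is not permitted under $P_\omega$ is at most
\[
n^2\cdot n^4\cdot C(J)\,n^{-13/2}\to0.
\]
So, with probability tending to $1$, the algorithm gives the same output under $P_0$ and $P_\omega$. By Lemma~\ref{lem:two}, its worst-case error is at least $(1-o(1))h/2$ for the level and $(1-o(1))h^\vartheta/2$ for the clusters.
\end{proof}

\section{Conclusion}\label{sec:con}

We have determined how the sample size for single-level density-based clustering must grow with the dimension, for bounded densities whose level sets are thick in volume. The growth is logarithmic in every $\ell_p$ norm with $p>2$. In the Euclidean norm it is polynomial, with an exponent that we identified up to constant factors. In both cases the optimal order is attained by choosing a tree by its score. Averaging shallow random trees is optimal among statistical query algorithms in the Euclidean case, but these algorithms lose a logarithmic factor in the exponent. It remains open whether some other polynomial-time method can avoid that loss.

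\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. \emph{Israel J. Math.} 211.

Bakry, D., I. Gentil and M. Ledoux (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Balakrishnan, S., S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman (2013). Cluster trees on manifolds. arXiv:1307.6515.

Bizeul, P. and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Chaudhuri, K. and S. Dasgupta (2010). Rates of convergence for the cluster tree. \emph{NeurIPS}.

De, A. and R. Servedio (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. \emph{STOC}. arXiv:1311.7178.

Diakonikolas, I., D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

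Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica} 18.

Frieze, A. and R. Kannan (1999). Quick approximation to matrices and applications. \emph{Combinatorica} 19.

Griebel, M., M. Schneider and C. Zenger (1992). A combination technique for the solution of sparse grid problems. In \emph{Iterative Methods in Linear Algebra}. North-Holland.

Hang, H., Y. Cai and H. Yang (2019). Density-based clustering with best-scored random forest. arXiv:1906.10094.

Hartigan, J. A. (1975). \emph{Clustering Algorithms}. Wiley.

Herry, R., D. Malicet and G. Poly (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Jiang, H. (2017). Density level set estimation on manifolds with DBSCAN. arXiv:1703.03503.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.

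Klivans, A., R. O'Donnell and R. Servedio (2008). Learning geometric concepts via Gaussian surface area. \emph{FOCS}.

Kontonis, V., C. Tzamos and M. Zampetakis (2019). Efficient truncated statistics with unknown truncation. \emph{FOCS}.

Nourdin, I. and G. Peccati (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Nualart, D. and G. Peccati (2005). Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer.

Rinaldo, A. and L. Wasserman (2010). Generalized density clustering. \emph{Ann. Statist.} 38.

Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.} 13.

Sriperumbudur, B. and I. Steinwart (2012). Consistency and rates for clustering with DBSCAN. \emph{AISTATS}.

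Steinwart, I. (2015). Fully adaptive density-based clustering. \emph{Ann. Statist.} 43, 2132--2167.

Steinwart, I., B. Sriperumbudur and P. Thomann (2017). Adaptive clustering using kernel density estimators. arXiv:1708.05254.

Wang, D., X. Lu and A. Rinaldo (2019). DBSCAN: optimal rates for density-based cluster estimation. \emph{J. Mach. Learn. Res.} 20.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109.

\endgroup
\end{document}
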